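\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{\bf Offline Policy Evaluation via the Optimal Mixed Bellman Residual
and Its Predictive Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed Bellman residual combines several horizons in one off-policy
evaluation objective. We ask whether some mixture measures value error
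exactly, and we find one that does so up to a component that logged data
rarely reveal. Its mixing weight is the extinction probability of a
branching process built from the squared importance ratios, and it depends
on neither the rewards nor the features. When the ratios have constant
conditional second moment $\chi$, the weight is
$\min\{1,1/(\gamma^2\chi)\}$. Minimizing this residual over a linear class
yields a critic made of predicted future features, and this critic always
identifies the parameter. We then prove that the resulting estimator is
asymptotically minimax, including the constant, when importance sampling has
infinite variance and rewards may depend on the history. With
misspecification $\eps$ and $N$ logged transitions, the minimax error is
$(C_\star+o(1))\eps$ throughout the range
$\eps^{-2}\ll N\ll\eps^{-\kappa/(\kappa-1)}$, and it falls to
$(1+o(1))\eps$ beyond it. Here $C_\star$ is explicit and $\kappa\in(1,2)$ is
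the tail exponent of the discounted importance weights.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the value of a target policy from
trajectories logged under a behavior policy. Value error cannot be observed,
so most value-based methods minimize a Bellman residual in its place. The two
quantities can disagree badly \citep{sb,fujimoto}. Multi-step residuals bring
them closer, at the price of products of importance ratios
\citep{precup,liu}.

\citet{blz} recently proposed Mixed-AC, which has two ingredients. One is a
convex combination of the one-step and two-step residuals. The other is a
critic that appends predictions of future features to the current features.
Their experiments show that the best mixing weight varies across
environments and that residual-based validation often misses it. Their
finite-sample result controls the objective, and they note that a value-error
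bound would also need identification with the restricted critic and control
of its estimation. This raises a question about the construction itself. Is
there a mixture of Bellman residuals whose size has an exact meaning in terms
of value error, and which critic goes with it?

The closest theory concerns approximation factors, the ratios between the
error of an estimator and the error of the best function in its class
\citep{tvr,scherrer}. For independent single transitions, \citet{mou} and
\citet{ajs} prove that least-squares temporal difference learning has the
optimal factor up to constants. \citet{duan} study multi-step mixtures on an
on-policy trajectory and obtain minimax rates up to logarithms. For
off-policy trajectories, \citet{jia} prove lower bounds exponential in a
finite horizon, and \citet{hu} find the minimax rate for the average reward
with hidden states and no value class. Recent upper bounds for linear and
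general classes concentrate on the realizable case \citep{ahkj,li}.
State-dependent mixing weights have been designed to keep traces bounded or
to balance bias and variance greedily \citep{munos,white,yu}, and residual
minimization with traces is studied by \citet{geist}. To our knowledge, none
of these works identifies a mixture that is minimax optimal for off-policy
trajectories, or gives the exact constant in the minimax error.

In this paper, we answer the question in three steps. First, we exhibit a
mixed residual whose weighted mean square is one of two orthogonal parts of
the squared value error (Theorem~\ref{thm:identity}). The other part can be
produced by rewards that almost never appear in the log
(Theorem~\ref{thm:hidden}). Second, we show that this residual determines its
own critic, a combination of future features predicted under the target
policy. The resulting estimating equation is the only one with the smallest
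worst-case bias in every direction (Proposition~\ref{prop:critic}). Third, we
prove a value-error bound for the sample-split estimator and a matching lower
bound for all estimators (Theorem~\ref{thm:minimax}). The optimal mixture
stays fixed over a polynomial range of sample sizes, and we locate both ends
of this range without logarithmic gaps.

Several tools come from elsewhere. Our operator identity is a Riccati
factorization of the kind used in stochastic linear-quadratic control
\citep{wonham}. Filtering residuals forward by such a factor goes back to
\citet{hayashi} and \citet{hansen}. Weighting moments against worst-case
misspecification follows \citet{donoho} and \citet{armstrong}. The tail
exponent is that of \citet{kesten} and \citet{goldie}, and placing rewards
behind rare action sequences is a standard lower-bound device, used for
example by \citet{hu}. We prove the versions that we need.

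\section{Background and Notation}

Let the state and action spaces $\cS$ and $\mathcal A$ be standard Borel, let
$\mathbf P(\cdot|s,a)$ be a transition kernel, and let $\gamma\in(0,1)$. The
target policy is $\pi$ and the behavior policy is $\pi_b$. We write
$(S_t,A_t)_{t\in\mathbb Z}$ for a stationary process generated by $\pi_b$,
and $\E$ for expectation under its law. No mixing condition is imposed.

\begin{assumption}[Bounded ratios]\label{ass:ratio}
For every $s$, the law $\pi(\cdot|s)$ has a known density
$\rho(s,\cdot)\le\bar\rho$ with respect to $\pi_b(\cdot|s)$.
\end{assumption}

Put $\rho_t=\rho(S_t,A_t)$ and $H_t=(\dots,S_{t-1},A_{t-1},S_t)$. The
dynamics and policies are fixed throughout. An \emph{environment} is a
time-homogeneous conditional law for the reward $R_t\in[-1,1]$ given
$(H_t,A_t)$. Rewards are drawn independently given the states and actions.
This covers every Markov reward, and it allows delayed treatment effects that
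$S_t$ does not record. If the state determines its own past, as in
Section~\ref{sec:examples}, the environments are simply the reward laws of an
ordinary MDP. The data are $n$ independent stationary trajectories
$\{(S_t,A_t,R_t,S_{t+1})\}_{t=0}^{T-1}$, and $N=nT$.

Let $\cH$ be the Hilbert space of square-integrable functions of $H_0$, with
norm $\|\cdot\|$. For functions of the current state this is the usual $L^2$
norm under the logged distribution. Write $f_t=f(H_t)$. The target transition
operator and its adjoint are
\[
(Pf)_0=\E[\rho_0f_1\mid H_0],\qquad (P^*z)_0=\rho_{-1}z_{-1}.
\]
Both have norm at most $\bar\rho^{1/2}$ on $\cH$, and $P$ has norm one on
$L^\infty$. Set $D=I-\gamma P$ and $\bar r=\E[\rho_0R_0\mid H_0]$. The value
function $V^\pi=\sum_{j\ge0}(\gamma P)^j\bar r$ is the unique bounded
solution of $DV^\pi=\bar r$. A bounded candidate $V$ has one-step residual
\[
\delta_V=\bar r+\gamma PV-V=D(V^\pi-V)
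\]
and $k$-step residual $\delta_V^{(k)}=\sum_{j<k}(\gamma P)^j\delta_V$. In
this notation the residual of \citet{blz} is
$(1-\alpha)\delta^{(1)}_V+\alpha\delta^{(2)}_V=(I+\alpha\gamma P)\delta_V$.
Inside a product of operators, a function of the state acts by
multiplication.

\section{Methodology}

We begin with the mixing weight and the value-error identity. We then derive
the critic, and Section~\ref{sec:estimation} treats the estimator and its
optimality.

\subsection{The Mixing Weight}

For a measurable $\lambda:\cS\to[0,1]$, define the mixed residual
\begin{equation}\label{eq:mixed}
\delta_V^\lambda=\sum_{j\ge0}(\gamma P\lambda)^j\delta_V .
\end{equation}
This is the Bellman residual at a random horizon $J\ge1$. The rollout follows
$\pi$ and, on reaching $S_t$ with $t\ge1$, continues with probability
$\lambda(S_t)$. For constant $\lambda<1$ it is the convex combination
$(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\delta_V^{(k)}$.

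We choose $\lambda$ from the second moments of the ratios. Define the
positive kernel
\[
(Kg)(s)=\gamma^2\,\E[\rho_0^2\,g(S_1)\mid S_0=s],
\]
and consider the equation
\begin{equation}\label{eq:riccati}
\lambda=\frac1{1+K(1-\lambda)} .
\end{equation}
The constant $1$ is always a solution and corresponds to plain importance
sampling. We are interested in the smallest solution. The next condition
describes the case in which discounted products of ratios have exploding
variance.

\begin{assumption}[Heavy-tailed weights]\label{ass:tail}
There are $\kappa\in(1,2)$ and a measurable function $v$ with
$0<\inf v\le\sup v<\infty$ such that
$\E[(\gamma\rho_0)^\kappa v(S_1)\mid S_0=s]=v(s)$ for all $s$.
\end{assumption}

We write $\kappa'=\kappa/(\kappa-1)>2$. Suppose the conditional law of
$\rho_0$ does not depend on the state, as with uniformly randomized logs and
a deterministic target. Since $\E[\gamma\rho_0]=\gamma<1$, the assumption
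then holds with $v\equiv1$ whenever $\gamma^2\E\rho_0^2>1$. It also holds
when $\cS$ is finite, the target chain is irreducible and $K$ has spectral
radius above one, by the Perron--Frobenius theorem and continuity in the
exponent.

\begin{proposition}[Mixing Weight]\label{prop:weight}
Suppose Assumption~\ref{ass:ratio} holds. The iterates $\lambda^{(0)}=0$,
$\lambda^{(j+1)}=1/\{1+K(1-\lambda^{(j)})\}$ increase to the smallest
$[0,1]$-valued solution $\lambda$ of \eqref{eq:riccati}, and
$\lambda\ge1/(1+\bar\rho)$. If $\E[\rho_0^2\mid S_0=s]=\chi$ for all $s$,
then $\lambda\equiv\min\{1,1/(\gamma^2\chi)\}$. Under
Assumption~\ref{ass:tail}, $\sup\lambda<1$.
\end{proposition}

The proof is in Appendix~\ref{app:weight}. From now on $\lambda$ denotes this
solution. It is the extinction probability of the following branching
process. An individual of type $s$ draws a standard exponential variable
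$\zeta$, and its children form a Poisson process with intensity
$\zeta K(s,ds')$. The identity $\E e^{-\zeta x}=1/(1+x)$ shows that
$\lambda^{(j)}(s)$ is the probability that generation $j$ is empty.

\subsection{The Value-Error Identity}

The equation $f=\gamma Pf$ has no nonzero bounded solution, but off-policy it
can have square-integrable ones. Let
\[
\cN=\{f\in\cH:f=\gamma Pf\},\qquad
\cB(V)=\E\big[\lambda\,(\delta_V^\lambda)^2\big],
\]
and let $\Pi_\cN$ be the orthogonal projection onto $\cN$.

\begin{theorem}[Value-Error Identity]\label{thm:identity}
Suppose Assumption~\ref{ass:ratio} holds. For every environment and every
bounded $V$,
\begin{equation}\label{eq:identity}
\|V-V^\pi\|^2=\cB(V)+\|\Pi_\cN(V-V^\pi)\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:dual}
\cB(V)=\sup_{z\in\cH}\big\{2\,\E[z\,\delta_V]-\|D^*z\|^2\big\},
\end{equation}
and $\cB(V)=0$ if and only if $V=V^\pi$ almost surely.
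\end{theorem}

The proof is in Appendix~\ref{app:identity}. Thus $\cB(V)$ never exceeds the
squared value error, and no horizon or coverage factor enters the comparison.
By \eqref{eq:dual}, it collects the evidence against $V$ from every
square-integrable critic of the entire history. These critics include the
tests of all finite multi-step residuals, because
$\E[h\,P^j\delta_V]=\E[(P^{*j}h)\,\delta_V]$. The next result explains why
the remaining term in \eqref{eq:identity} is hard to detect by any method.

\begin{theorem}[Hidden Value Errors]\label{thm:hidden}
Suppose Assumptions~\ref{ass:ratio} and~\ref{ass:tail} hold. For every
$f\in\cN$ and $\eta>0$ there is $C<\infty$ such that, for all small enough
$\eps>0$, some environment satisfies
\[
\|V^\pi-\eps f\|\le\eta\eps,\qquad \Pr(R_0\ne0)\le C\eps^{\kappa'} .
\]
\end{theorem}

A log of $N\ll\eps^{-\kappa'}$ transitions from this environment contains
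only zero rewards with probability tending to one, however it is divided into
trajectories. The proof, in Appendix~\ref{app:hidden}, postpones small
rewards along the trajectory while preserving their target value. They are
paid only after they have grown to order one.

\subsection{The Predictive Critic}

We now take the linear class $V_\theta(s)=\theta^\top\phi(s)$,
$\theta\in\mathbb R^d$.

\begin{assumption}[Features]\label{ass:feature}
The map $\phi:\cS\to\mathbb R^d$ is bounded and measurable, and
$\E[\phi\phi^\top]=I$.
\end{assumption}

The normalization is a choice of basis and is not needed to compute the
estimator. Decompose $V^\pi=V_{\theta_*}+e$ with $\E[\phi e]=0$, so that
$\|e\|$ is the misspecification. Define
\begin{equation}\label{eq:psi}
\psi(s)=\sum_{j\ge0}\big((\gamma P\lambda)^jD\phi\big)(s)
=\phi(s)-\E_\pi[\gamma^J\phi(S_J)\mid S_0=s].
\end{equation}
Then $\delta^\lambda_{V_\theta}=\delta_0^\lambda-\theta^\top\psi$, so the
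first-order condition for minimizing $\cB(V_\theta)$ is
\begin{equation}\label{eq:foc}
\E\big[\lambda(S_0)\psi(S_0)\,\delta^\lambda_{V_\theta}\big]=0 .
\end{equation}
The critic $\lambda\psi$ depends only on the current state. For constant
$\lambda$,
\[
\psi(s)=\phi(s)-(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\gamma^k\,
\E_\pi[\phi(S_k)\mid S_0=s].
\]
Equation \eqref{eq:foc} therefore has the form proposed by \citet{blz}: a
mixed residual tested against discounted predictions of future features. Here
the predictions are taken under the target policy, and \eqref{eq:riccati}
fixes all coefficients.

To compare \eqref{eq:foc} with other choices, call $z\in\cH^d$
\emph{admissible} if $\E[(D^*z)\phi^\top]$ is invertible. Let $\theta_z$ be
the solution of $\E[z\,\delta_{V_\theta}]=0$. Every finite mixture of
residuals, tested against finitely many critics with a fixed weighting of the
moments, has a first-order condition of this form. Set
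\[
G=\E[\lambda\psi\psi^\top],\qquad
C_\star=\|G^{-1}\|_{\mathrm{op}}^{1/2},\qquad
\Delta(c)=\{c^\top(G^{-1}-I)c\}^{1/2}.
\]

\begin{proposition}[Identification and Optimal Bias]\label{prop:critic}
Suppose Assumptions~\ref{ass:ratio}--\ref{ass:feature} hold.
\begin{itemize}
\item[(i)] We have $0\prec G\preceq I$. If the value class contains the
constants, then $C_\star>1$.
\item[(ii)] The series $Z=\sum_{j\ge0}(\gamma\lambda P^*)^j\lambda\psi$
converges in $\cH^d$. It is admissible, and $\theta_Z$ is the unique solution
of \eqref{eq:foc}.
\item[(iii)] For every admissible $z$ and $c\in\mathbb R^d$,
\[
\sup\frac{|c^\top(\theta_z-\theta_*)|}{\|e\|}\ge\Delta(c),
\]
where the supremum is over environments with $e\ne0$. Equality holds for all
$c$ if and only if $z=\Gamma Z$ for an invertible matrix $\Gamma$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:critic}. In particular, identification
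needs no completeness or richness condition.

\subsection{Estimation}\label{sec:estimation}

We split the sample as in \citet{blz}. Estimates $\widehat\lambda:\cS\to[0,1]$
and $\widehat\psi$ are computed from the states and actions of an independent
sample. Along each fitting trajectory, put $\widehat Z_{-1}=0$ and
\[
\widehat Z_t=\widehat\lambda(S_t)\big\{\widehat\psi(S_t)
+\gamma\rho_{t-1}\widehat Z_{t-1}\big\},\qquad
r_t(\theta)=\rho_t\{R_t+\gamma V_\theta(S_{t+1})\}-V_\theta(S_t).
\]
The estimator $\widehat\theta$ solves the linear system
\begin{equation}\label{eq:estimator}
\sum_{i=1}^n\sum_{t=0}^{T-1}\widehat Z_t^{\,i}\,r_t^i(\theta)=0,
\end{equation}
and is set to zero if the system is singular.

\begin{proposition}[Value-Error Bound]\label{prop:upper}
Suppose Assumptions~\ref{ass:ratio}--\ref{ass:feature} hold, and that
$\sup|\widehat\lambda-\lambda|+\|\widehat\psi-\psi\|\to0$ in probability. As
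$n,T\to\infty$, uniformly over environments and for each $c\in\mathbb R^d$,
\begin{align*}
\|V_{\widehat\theta}-V^\pi\|&\le\{C_\star+o_p(1)\}\|e\|+O_p(N^{-1/2}),\\
|c^\top(\widehat\theta-\theta_*)|&\le\{\Delta(c)+o_p(1)\}\|e\|+O_p(N^{-1/2}).
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The first stage may converge at any
rate. When $\chi$ is constant, $\lambda$ is known from the two policies and
only the regression function $\psi$ has to be learned.

\paragraph{Minimax Optimality.}
Let $\cR(\eps)$ be the infimum of all $x$ for which some estimator
$\widetilde\theta$ satisfies
\[
\Pr\big(\|V_{\widetilde\theta}-V^\pi\|>x\big)\le1/4
\quad\text{in every environment with }\|e\|\le\eps .
\]
The estimator may be any function of the data and may use $\eps$ and the true
law of the states and actions. Define $\cR_c(\eps)$ in the same way for the
loss $|c^\top(\widetilde\theta-\theta_*)|$. If the class contains the
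constants and $c=\E\phi$, then $c^\top\theta_*$ is the scalar policy value
$\E V^\pi$.

\begin{theorem}[Minimax Error]\label{thm:minimax}
Suppose Assumptions~\ref{ass:ratio}--\ref{ass:feature} hold. Let
$n,T\to\infty$ and $\eps\downarrow0$.
\begin{itemize}
\item[(i)] If $N\eps^2\to0$, then $\cR(\eps)/\eps\to\infty$.
\item[(ii)] If $N\eps^2\to\infty$ and $N\eps^{\kappa'}\to0$, then
\[
\cR(\eps)/\eps\to C_\star,\qquad \cR_c(\eps)/\eps\to\Delta(c)
\quad\text{for every }c .
\]
The estimator of Proposition~\ref{prop:upper} attains all of these limits.
\item[(iii)] If $N\eps^{\kappa'}\to\infty$ and
$T\ge\log N/\log(1/\gamma)$, then $\cR(\eps)/\eps\to1$ and
$\cR_c(\eps)/\eps\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. In the range (ii), additional
data and faster growth of the trajectory length leave the leading term of the
error unchanged. The optimal mixture is also unchanged, so it needs no tuning
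against $N$, $\eps$ or a validation loss. In the range (iii), the limits are
attained with mixing weight one.

\section{Examples}\label{sec:examples}

The following comparisons are exact population calculations. Mixed-AC is
taken with exact predictions, exact ratios and no ridge penalty.

\paragraph{Environment.}
Let $\cS=[0,1)$, let $\mathcal A=\{0,\dots,m-1\}$, and let
$S_{t+1}=(S_t+A_t)/m$. The behavior policy is uniform and the target policy
always plays $0$. The stationary law is uniform, and the base-$m$ digits of
$S_t$ are the past actions. Hence every environment is an ordinary MDP on
$[0,1)$. Here $\rho_t=m\ind\{A_t=0\}$. If $\gamma^2m>1$, then
Assumption~\ref{ass:tail} holds and
\[
\lambda=\frac1{\gamma^2m},\qquad \kappa'=\frac{\log m}{\log(1/\gamma)} .
\]

\paragraph{Effect of the Mixture.}
Take $\phi\equiv1$. Then $\psi=(1-\gamma)/(1-\gamma\lambda)$ and
$C_\star=(\gamma m-1)/\{(1-\gamma)\sqrt m\}$. Mixed-AC corresponds to
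$z=1+\alpha\gamma\rho_{-1}$. By \eqref{eq:bias}, its worst-case ratio of
value error to misspecification is $\|D^*z\|/\E[D^*z]$. The square of this
ratio equals
\[
1+(m-1)\,\frac{\gamma_\alpha^2+\alpha^2\gamma^4m}{(1-\gamma_\alpha)^2},
\qquad \gamma_\alpha=(1-\alpha)\gamma+\alpha\gamma^2,
\]
and is smallest at $\alpha=1/(1-\gamma+\gamma^2m)$. An interior weight is
therefore best for worst-case bias alone, before sampling variance is
counted. Table~\ref{tab:factors} gives the values for $m=2$ and $\gamma=0.9$.
Since $\kappa'\approx6.58$, no estimator improves on the last entry until $N$
is of order $\eps^{-\kappa'}\approx\eps^{-6.58}$.

\begin{table}[h]
\centering
\caption{Worst-case ratio of value error to misspecification.}
\label{tab:factors}
\begin{tabular}{cccc}
\toprule
$\alpha=0$ & $\alpha=1$ & best $\alpha\approx0.581$ &
optimal mixture, $\lambda\approx0.617$\\
\midrule
$9.06$ & $7.45$ & $7.15$ & $5.66$\\
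\bottomrule
\end{tabular}
\end{table}

\paragraph{Effect of the Critic.}
Predictions under the behavior policy can lose identification for all
$\alpha$ at once. Take $m=16$ and $\gamma=0.9$, and write
$I_t=\ind\{A_t=0\}$. For $j=2,3,4$, let $g_j$ be the function
\[
(\rho_{-1}-1)\,I_{-2}\cdots I_{-j-1}\,(1-I_{-j-2})
\]
divided by its norm $\{(m-1)(1-1/m)m^{-j}\}^{1/2}$. These functions have
disjoint supports. For $k=1,2$, the operator $P^k$ maps the displayed
function to $m-1$ times the indicator that the current run of zero actions
has length exactly $j+1-k$. It follows that
\[
\E[g_i\,P^kg_j]=(1-1/m)\,m^{k/2}\,\ind\{j=i+k\},\qquad
\E[Pg_i\,Pg_j]=(m-1)\,\ind\{i=j\}.
\]
Let $a_k=(16/15)\,3.6^{-k}$. Since $a_1+a_2<1/2$, the function
$1+2a_1\cos\omega+2a_2\cos2\omega$ is positive. By the Fej\'er--Riesz theorem
it equals $|x_2+x_3e^{i\omega}+x_4e^{2i\omega}|^2$ for real $x_2,x_3,x_4$.
One choice is approximately $(0.955,0.285,0.086)$. The feature
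$\phi=\sum_jx_jg_j$ then satisfies
\[
\E\phi^2=\gamma\,\E[\phi\,P\phi]=\gamma^2\,\E[\phi\,P^2\phi]=1 .
\]
Its predictions under the behavior policy vanish at all horizons, so the
Mixed-AC critic reduces to $\phi$. The Mixed-AC moment is then independent of
$\theta$ for every $\alpha$, even when $V^\pi$ lies in the class. In
contrast, $\|D\phi\|^2=\gamma^2(m-1)-1=11.15$ and
$\|D\phi\|=\|(I-\gamma\lambda P)\psi\|\le(1+1/3.6)\|\psi\|$. Hence
$C_\star=3.6/\|\psi\|\le4.6/\sqrt{11.15}<1.38$.

\section{Conclusion}

The mixing weight in \eqref{eq:riccati} turns the Bellman residual into an
orthogonal component of the value error. Minimizing this residual produces a
critic built from predicted future features. Together they give the exact
asymptotic minimax error over the whole range
$\eps^{-2}\ll N\ll\eps^{-\kappa'}$.

The results assume stationary logs and known bounded ratios, and the
statistical statements are asymptotic for a fixed feature map. The lower
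bounds use rewards that depend on the history, or a state that records it.
For a small state space known to carry Markov rewards, the identity and the
upper bounds still hold, but model-based estimators can do better. We have
not determined the risk when $N\eps^2$ or $N\eps^{\kappa'}$ tends to a
positive constant.

\appendix

\section{Proof of Proposition~\ref{prop:weight}}\label{app:weight}

The map $g\mapsto1/\{1+K(1-g)\}$ is increasing on $[0,1]$-valued functions.
Its values lie in $[1/(1+\bar\rho),1]$ because $K1\le\bar\rho$. The iterates
from zero therefore increase and stay below every solution. Their limit is a
solution by dominated convergence. If $\chi$ is constant, then so are the
iterates, and the scalar equation $x\{1+\gamma^2\chi(1-x)\}=1$ has roots $1$
and $1/(\gamma^2\chi)$.

Under Assumption~\ref{ass:tail}, let $h=v^{1/(\kappa-1)}$. H\"older's
inequality gives
\[
v(s)=\E\Big[\{(\gamma\rho_0)^2h(S_1)\}^{\kappa-1}(\gamma\rho_0)^{2-\kappa}
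\,\Big|\,S_0=s\Big]\le\{(Kh)(s)\}^{\kappa-1}\gamma^{2-\kappa}.
\]
Thus
\begin{equation}\label{eq:super}
Kh\ge\beta h,\qquad \beta=\gamma^{-(2-\kappa)/(\kappa-1)}>1 .
\end{equation}
Rescale $h$ so that $\sup h\le1-1/\beta$. If $1-\lambda^{(j)}\ge h$, then
$1-\lambda^{(j+1)}\ge\beta h/(1+\beta h)\ge h$. Induction gives
$\lambda\le1-\inf h<1$. \qed

\section{Proof of Theorem~\ref{thm:identity}}\label{app:identity}

For $\tau\ge0$, let $\lambda_\tau$ be the increasing limit of the iterates of
$g\mapsto1/\{1+\tau+K(1-g)\}$ started at zero. It is a fixed point of this
map, and $\lambda_0=\lambda$. Each iterate increases to its value at $\tau=0$
as $\tau\downarrow0$. Exchanging the two increasing limits shows that
$\lambda_\tau\uparrow\lambda$ pointwise. Put $D_\tau=I-\gamma P\lambda_\tau$.

\begin{lemma}\label{lem:factor}
Suppose $\bar\lambda=\sup\lambda_\tau<1$, which is automatic for $\tau>0$.
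Then $\|(\gamma\lambda_\tau P^*)^j\|\le C\bar\lambda^{j/2}$ for some
$C=C(\tau)$, the operator $D_\tau$ is invertible on $\cH$, and
\begin{equation}\label{eq:factor}
DD^*+\tau I=D_\tau\lambda_\tau^{-1}D_\tau^* .
\end{equation}
\end{lemma}

\begin{proof}
For a bounded state function $g$ and $z\in\cH$, we have
$(gP^*z)_1=g(S_1)\rho_0z_0$. Therefore $\gamma^2PgP^*$ is multiplication by
the function $Kg$. Let
\[
\omega=\lambda_\tau^{-1}-1=\tau+K(1-\lambda_\tau),
\]
which is bounded above and away from zero. Since
$\omega\lambda_\tau^2=\lambda_\tau(1-\lambda_\tau)
\le\bar\lambda(1-\lambda_\tau)$,
\[
\E[\omega\,(\gamma\lambda_\tau P^*z)^2]=\E[z^2K(\omega\lambda_\tau^2)]
\le\bar\lambda\,\E[\omega z^2].
\]
So $\gamma\lambda_\tau P^*$ is a contraction in an equivalent norm. This
gives the norm bound and the invertibility of $D_\tau^*$ and $D_\tau$.
Expanding both products gives
\[
D_\tau\lambda_\tau^{-1}D_\tau^*
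=(\lambda_\tau^{-1}+K\lambda_\tau)-\gamma P-\gamma P^*,\qquad
DD^*=(1+K1)-\gamma P-\gamma P^*,
\]
where the terms in parentheses act by multiplication. The fixed-point
equation says that $\lambda_\tau^{-1}+K\lambda_\tau=1+\tau+K1$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $f=V^\pi-V$, so that $\delta_V=Df$. For $\tau>0$, inverting
\eqref{eq:factor} gives
\[
\E\big[\lambda_\tau(D_\tau^{-1}\delta_V)^2\big]
=\langle Df,(DD^*+\tau I)^{-1}Df\rangle
=\langle f,D^*D(D^*D+\tau I)^{-1}f\rangle .
\]
Let $\tau\downarrow0$. Since $\ker D^*D=\cN$, the spectral theorem shows that
the right side tends to $\|f-\Pi_\cN f\|^2$. On the left,
$D_\tau^{-1}\delta_V=\sum_j(\gamma P\lambda_\tau)^j\delta_V$, and the $j$th
term is bounded by $\gamma^j\|\delta_V\|_\infty$. By dominated convergence
the left side tends to $\cB(V)$. This proves \eqref{eq:identity}.

The expression maximized in \eqref{eq:dual} equals
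$\|f\|^2-\|f-D^*z\|^2$, and the range of $D^*$ is dense in $\cN^\perp$. Its
supremum is therefore $\|f\|^2-\|\Pi_\cN f\|^2=\cB(V)$. Finally, $\cB(V)=0$
means that $f\in\cN$. For bounded $f$ this gives
$\|f\|_\infty\le\gamma\|f\|_\infty$, so $f=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}

Let $L_j=\prod_{t=0}^{j-1}\gamma\rho_t$. Then $\E[L_j\mid H_0]=\gamma^j$, and
Assumption~\ref{ass:tail} gives $\E[L_j^\kappa\mid H_0]\le\sup v/\inf v$. By
Jensen's inequality for $q\le1$ and H\"older's inequality for $1<q<\kappa$,
\begin{equation}\label{eq:moments}
\E[L_j^q\mid H_0]\le C_q\vartheta_q^{\,j}\quad\text{for some }\vartheta_q<1,
\qquad 0<q<\kappa .
\end{equation}
We first prove an upper tail bound of Kesten type.

\begin{lemma}\label{lem:tail}
For $p>1$, let $a_t=(\gamma\rho_t)^{\kappa/p}$ and
$Y^{(p)}=1+\sum_{j\ge1}a_{-1}\cdots a_{-j}$. There is $C<\infty$ such that
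$\E(Y^{(p)}-x)_+\le Cx^{1-p}$ for all $x>0$.
\end{lemma}

\begin{proof}
Write $Y=Y^{(p)}$ and $(Mw)_0=a_{-1}w_{-1}$, so that $Y=\sum_{j\ge0}M^j1$. By
\eqref{eq:moments}, the norm of $M^j$ on $L^q$ decays geometrically for
$1\le q<p$. Hence $Y$ has finite moments of all orders below $p$.

Let $W$ be the increasing limit of the iterates of $w\mapsto1+M(w\wedge x)$
started at zero. Then $W=1+M(W\wedge x)$, $W\le Y$, and $W$ is bounded. We
use $(1+y)^p\le y^p+p(1+y)^{p-1}$, stationarity, and
$\E[a_0^pv(S_1)\mid H_0]=v(S_0)$ to obtain
\[
\E[vW^p]\le\E[v\,(W\wedge x)^p]+p\,\E[vY^{p-1}].
\]
So $\E(W^p-x^p)_+$ is bounded uniformly in $x$. Since
$(W^p-x^p)_+\ge px^{p-1}(W-x)_+$, we get $\E(W-x)_+\le Cx^{1-p}$.

Next, $Y-W=M(Y-W)+M(W-x)_+$. Iterating this identity in $L^1$ gives
$Y-W=\sum_{j\ge1}M^j(W-x)_+$, and so $\E(Y-W)\le C\,\E(W-x)_+$. The lemma
follows from $(Y-x)_+\le(W-x)_++(Y-W)$.
\end{proof}

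\begin{proof}[Proof of the theorem]
Define the positive operator
\[
(Qw)_0=(\gamma\rho_{-1})^{\kappa-1}\,\frac{v(S_0)}{v(S_{-1})}\,w_{-1},
\]
and let $\bar q<\infty$ be an upper bound on the factor multiplying $w_{-1}$.
Assumption~\ref{ass:tail} says that
\begin{equation}\label{eq:right}
\gamma PQ=I .
\end{equation}
The ratios of $v$ telescope in $Q^j$, and $0<2\kappa-2<\kappa$ because
$1<\kappa<2$. By \eqref{eq:moments} with $q=2\kappa-2$, the sum
$C_Q=\sum_{j\ge0}\|Q^j\|$ of operator norms on $\cH$ is finite.

Choose a bounded $g$ with $(1+C_Q\|D\|)\|g-f\|\le\eta$, and set $b=Dg$. Then
$b$ is bounded. Since $Df=0$, we also have $\|b\|\le\|D\|\|g-f\|$.

Let $[w]_x$ denote $w$ clipped to $[-x,x]$. Consider the iterates of
$w\mapsto b+Q[w]_x$ started at zero. Clipping is $1$-Lipschitz, so their
successive differences are bounded in absolute value by $Q^j|b|$,
$j=0,1,\dots$. They therefore converge in $\cH$ to a function $W$ with
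\[
W=b+Q[W]_x,\qquad |W|\le\sum_{j\ge0}Q^j|b|
\le\frac{\sup v}{\inf v}\,\|b\|_\infty\,Y^{(\kappa')} .
\]
The last step uses $\kappa/\kappa'=\kappa-1$. Put $F=g+Q[W]_x$. This function
is bounded, and $\|F-f\|\le\|g-f\|+C_Q\|b\|\le\eta$. By \eqref{eq:right},
\[
DF=b+Q[W]_x-[W]_x=W-[W]_x .
\]
Thus $|DF|=(|W|-x)_+\le\|b\|_\infty+\bar qx$. Lemma~\ref{lem:tail} gives
$\E|DF|\le Cx^{1-\kappa'}$, with $C$ independent of $x$.

Take $x=1/(2\bar q\eps)$, with $\eps$ so small that
$\eps\|b\|_\infty\le1/2$. Then $\eps|DF|\le1$. Given $(H_0,A_0)$, let $R_0$
equal the sign of $DF$ with probability $\eps|DF|$, and zero otherwise. Then
$\bar r=\eps DF$. Since $F$ is bounded, $V^\pi=\eps F$. Finally,
$\Pr(R_0\ne0)=\eps\,\E|DF|\le C\eps^{\kappa'}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:critic}}\label{app:critic}

By Proposition~\ref{prop:weight}, Lemma~\ref{lem:factor} applies with
$\tau=0$. Hence $DD^*$ is invertible, so $D^*$ is injective with closed range
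$\cN^\perp$. The series for $Z$ converges, and with $D_0=I-\gamma P\lambda$,
\[
Z=(D_0^*)^{-1}\lambda D_0^{-1}D\phi=(DD^*)^{-1}D\phi .
\]
It follows that $u=D^*Z$ is the coordinatewise projection of $\phi$ onto
$\cN^\perp$, and
\begin{equation}\label{eq:u}
\E[uu^\top]=\E[u\phi^\top]=\E[Z(D\phi)^\top]=\E[\lambda\psi\psi^\top]=G .
\end{equation}

\paragraph{Part (i).}
Since $u$ is a projection of $\phi$, we have $G\preceq I$. If
$\theta^\top G\theta=0$, then the bounded function $\theta^\top\phi$ lies in
$\cN$, so $\theta=0$. Now suppose that $G=I$ and that the class contains the
constants. Then $1\in\cN^\perp$, so $1=D^*z$ for some $z\in\cH$. The operator
$\gamma P^*$ has norm $\gamma$ on $L^1$, so $z=\sum_j(\gamma P^*)^j1$. The
terms are nonnegative, and the $j$th has squared norm $\E[K^j1]$. This tends
to infinity by \eqref{eq:super}, contradicting $z\in\cH$.

\paragraph{Part (ii).}
Admissibility follows from \eqref{eq:u} and part (i). Also
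$\E[Z\delta_V]=\E[\lambda\psi\,D_0^{-1}\delta_V]
=\E[\lambda\psi\,\delta_V^\lambda]$, so the two estimating equations agree.

\paragraph{Part (iii).}
For admissible $z$, put $w=\E[(D^*z)\phi^\top]^{-1}D^*z$. Then
$\theta_z-\theta_*=\E[we]$ and $\E[w\phi^\top]=I$. Every bounded function $g$
is proportional to a value function, as one sees by taking the reward to be a
small multiple of $Dg$. Since $\phi$ is bounded, bounded functions are dense
in the orthogonal complement of the features. The coordinates of $w-\phi$ lie
in this complement, and $\E[we]=\E[(w-\phi)e]$. Therefore
\begin{equation}\label{eq:bias}
\sup\frac{|c^\top(\theta_z-\theta_*)|^2}{\|e\|^2}
=\|c^\top(w-\phi)\|^2=\|c^\top w\|^2-c^\top c .
\end{equation}
The coordinates of $w$ lie in $\cN^\perp$, so
$\E[wu^\top]=\E[w\phi^\top]=I$. Together with \eqref{eq:u}, this shows that
the right side of \eqref{eq:bias} equals
\[
\Delta(c)^2+\|c^\top(w-G^{-1}u)\|^2 .
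\]
The second term vanishes for all $c$ exactly when $w=G^{-1}u$. As $D^*$ is
injective, this holds exactly when $z=\Gamma Z$ with $\Gamma$ invertible.
\qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We condition on the first-stage sample. With probability tending to one, its
errors lie below a deterministic sequence tending to zero, and all bounds
below are uniform on that event. Each fitting trajectory is regarded as part
of its own two-sided stationary process.

Let $U=\gamma\lambda P^*$ and $\widehat U=\gamma\widehat\lambda P^*$. Since
$\inf\lambda>0$, we have $\widehat\lambda\le(1+o(1))\lambda$. Positivity and
Lemma~\ref{lem:factor} then give $\|\widehat U^j\|\le C\vartheta^j$
eventually, for fixed $C$ and $\vartheta<1$. Also $\|\widehat U-U\|\to0$, and
$\widehat Z_t=\sum_{j\le t}(\widehat U^j\widehat\lambda\widehat\psi)(H_t)$.
Hence, uniformly in $0\le t<T$,
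\[
\|\widehat Z_t-Z_t\|_{L^2}\le o(1)+C\vartheta^t .
\]
Set $\widehat Z_T=0$ and
$\widehat u_t=\widehat Z_t-\gamma\rho_{t-1}\widehat Z_{t-1}$ for
$0\le t\le T$. Recall that $u_t=Z_t-\gamma\rho_{t-1}Z_{t-1}$. We obtain
\begin{equation}\label{eq:close}
\sum_{t<T}\|\widehat u_t-u_t\|_{L^2}+\|\widehat u_T\|_{L^2}=o(T).
\end{equation}

For $w\in\cH$, summation by parts gives
\[
\Lambda(w):=\frac1N\sum_i\sum_{t<T}\widehat Z_t^{\,i}
(w_t^i-\gamma\rho_t^iw_{t+1}^i)
=\frac1N\sum_i\sum_{t\le T}\widehat u_t^{\,i}w_t^i .
\]
We claim that
\begin{equation}\label{eq:lln}
\sup_{\|w\|\le1}\E\big|\Lambda(w)-\E[uw]\big|\to0 .
\end{equation}
By \eqref{eq:close} and the Cauchy--Schwarz inequality, replacing
$\Lambda(w)$ with $N^{-1}\sum_i\sum_{t<T}u_t^iw_t^i$ costs $o(1)$. Replacing
$u$ by a bounded function $u'$, in both the average and its mean, costs at
most $2\|u-u'\|$. What remains is an average over $n$ independent
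trajectories, with variance at most $\|u'\|_\infty^2/n$. Letting $n\to\infty$
and then $u'\to u$ proves the claim.

The variables $\xi_t=\rho_t(R_t+\gamma V^\pi_{t+1})-V^\pi_t$ are bounded
uniformly over environments. They have mean zero given $H_t$ and the earlier
rewards. The terms $\widehat Z_t^{\,i}\xi_t^i$ are therefore uncorrelated
with bounded second moments, and their average is $O_p(N^{-1/2})$. Moreover,
\begin{equation}\label{eq:decomp}
r_t(\theta)=\xi_t+w_t-\gamma\rho_tw_{t+1},\qquad
w=e-\phi^\top(\theta-\theta_*).
\end{equation}
Apply \eqref{eq:lln} to the coordinates of $\phi$ and, if $e\neq0$, to
$e/\|e\|$. By \eqref{eq:u}, equation \eqref{eq:estimator} becomes
\[
\{G+o_p(1)\}(\widehat\theta-\theta_*)
=\E[ue]+o_p(1)\|e\|+O_p(N^{-1/2}).
\]
Proposition~\ref{prop:critic} gives $|c^\top G^{-1}\E[ue]|\le\Delta(c)\|e\|$,
which proves the second bound. The first follows from
$\sup_{|c|=1}\Delta(c)^2=C_\star^2-1$ and
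$\|V_{\widehat\theta}-V^\pi\|^2=\|e\|^2+|\widehat\theta-\theta_*|^2$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

We use the following two-point argument. Suppose two environments have data
laws at total variation distance less than $1/2$, and their targets are $2x$
apart. Then in one of them any estimator has error at least $x$ with
probability greater than $1/4$.

We also have $\cR(\eps)\ge\eps$ for small $\eps$. To see this, note that
Assumption~\ref{ass:tail} and stationarity rule out $\rho_0=1$ almost surely.
The functions $\rho_{-j}-1$, $j\ge1$, are therefore nonzero, bounded and
orthogonal. Some combination $w$ of $d+1$ of them has norm one and is
orthogonal to the features. The reward $\eps Dw$ has value function $\eps w$,
whose distance from the value class is $\eps$.

\paragraph{Part (i).}
Let $g$ be the first coordinate of $\phi$. Consider two environments with
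rewards in $\{-1,1\}$ and conditional means $\pm aN^{-1/2}Dg$. Their value
functions are $\pm aN^{-1/2}g$, so $e=0$ in both. The Kullback--Leibler
divergence between the data laws is $O(a^2)$. For a small fixed $a>0$,
Pinsker's inequality and the two-point argument give
$\cR(\eps)\ge aN^{-1/2}$.

\paragraph{Part (ii).}
Since $N^{-1/2}=o(\eps)$, the upper bounds follow from
Proposition~\ref{prop:upper}, applied with the true $\lambda$ and $\psi$ or
with consistent estimates.

For the lower bounds, fix $c$ with $\Delta(c)>0$, the other case being
trivial. Define
\[
f=\frac{c^\top G^{-1}(\phi-u)}{\Delta(c)}
=\frac{c^\top(G^{-1}-I)\phi}{\Delta(c)}
-\frac{c^\top(G^{-1}u-\phi)}{\Delta(c)} .
\]
Then $f\in\cN$. By \eqref{eq:u}, the last term is orthogonal to the features
and has norm one. Thus $f$ is at distance one from the value class, and
$c^\top\E[\phi f]=\Delta(c)$.

Fix a small $\eta>0$ and apply Theorem~\ref{thm:hidden} at scale
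$\eps'=\eps/(1+\eta)$. The resulting environment satisfies
\[
\|e\|\le\eps,\qquad
c^\top\theta_*\ge\{\Delta(c)-\eta|c|\}\eps',\qquad
\|V^\pi\|\ge(\|f\|-\eta)\eps' .
\]
Reversing the sign of all rewards gives a second environment with value
$-V^\pi$ and the same misspecification. Under the natural coupling, the two
data sets agree unless some reward is nonzero. This has probability at most
$CN\eps^{\kappa'}\to0$. The two-point argument, followed by $\eta\to0$, gives
\[
\liminf\cR_c(\eps)/\eps\ge\Delta(c),\qquad
\liminf\cR(\eps)/\eps\ge\|f\| .
\]
If $C_\star>1$, take $c$ to be a unit eigenvector for the smallest eigenvalue
of $G$. Then $\|f\|^2=\Delta(c)^2+1=C_\star^2$. If $C_\star=1$, use
$\cR(\eps)\ge\eps$.

\paragraph{Part (iii).}
Only the upper bounds remain. Let $T'=\lceil T/2\rceil$, and let
$\widetilde\theta$ solve \eqref{eq:estimator} with $\widehat Z_t$ replaced by
\[
\widetilde Z_t=\phi(S_t)\ind\{t<T'\}+\gamma\rho_{t-1}\widetilde Z_{t-1},
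\qquad \widetilde Z_{-1}=0 .
\]
Summation by parts gives
\[
\sum_{t<T}\widetilde Z_t(w_t-\gamma\rho_tw_{t+1})
=\sum_{t<T'}\phi(S_t)w_t-\gamma\rho_{T-1}\widetilde Z_{T-1}w_T .
\]
The last term has expected norm at most
$C\gamma^{T/2}\|w\|_\infty\le CN^{-1/2}\|w\|_\infty$. Both $\phi$ and $e$ are
bounded uniformly over environments. Because $\E[\phi e]=0$, the average of
$\phi(S_t)e_t$ over the $n$ trajectories and $t<T'$ is $O_p(n^{-1/2})\|e\|$.

For the noise, we have $|\widetilde Z_t|\le CY_t$ with $Y=Y^{(\kappa)}$.
Lemma~\ref{lem:tail} gives
\[
\E[Y\ind\{Y>x\}]\le2\,\E(Y-x/2)_+\le Cx^{1-\kappa}.
\]
Hence $\Pr(Y>x)\le Cx^{-\kappa}$ and $\E[Y^2\ind\{Y\le x\}]\le Cx^{2-\kappa}$.
Split the terms $\widetilde Z_t\xi_t$ according to whether $Y_t\le x$, with
$x=N^{1/\kappa}$. The truncated terms are still martingale differences, so
\[
\E\Big|\sum_i\sum_{t<T}\widetilde Z_t^{\,i}\xi_t^i\Big|
\le C\big\{(Nx^{2-\kappa})^{1/2}+Nx^{1-\kappa}\big\}=2CN^{1/\kappa}.
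\]
Substituting \eqref{eq:decomp} and dividing by $nT'$ gives, uniformly over
environments,
\[
\{I+o_p(1)\}(\widetilde\theta-\theta_*)
=O_p(n^{-1/2})\|e\|+O_p(N^{-1/\kappa'}).
\]
If $\|e\|\le\eps$ and $N\eps^{\kappa'}\to\infty$, the right side is
$o_p(\eps)$. Thus $\cR_c(\eps)=o(\eps)$ and $\cR(\eps)\le(1+o(1))\eps$. \qed

\end{document}
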